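# How Many Potential Support Vectors Does a Polynomial Kernel Keep?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A training example is a Potential Support Vector (PSV) if future data can turn it into a support vector. We ask how the number of PSVs grows with the sample size $n$ under a polynomial kernel of degree $p$, when the inputs are drawn from a convex body in $\mathbb R^d$ and the class boundary has degree $r\le p$. For regular boundaries there are three regimes. The expected number of PSVs is bounded if $p=r$, and every example is a PSV if $p\ge r+2$. If $p=r+1$ and the body is smooth, the PSVs are the vertices of the convex hull of the unlabelled inputs, together with $O(\log^3 n)$ further examples on average. For arbitrary polynomial boundaries on semialgebraic domains, the expected number is $n^\alpha$ up to logarithms, with $\alpha$ rational, and every rational in $[0,1]$ occurs. We compute $\alpha$ when $p=r$ and the boundary has one ordinary multiple point. In the plane it is determined by the number of non-real branches through that point.**

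***Index Terms*—Support Vector Machines, Potential Support Vectors, polynomial kernels, random polytopes, real singularities, disagreement coefficient.**

## I. Introduction

A hard-margin Support Vector Machine (SVM) depends only on its Support Vectors (SVs), but an example that is inactive today may become active when more data arrive. Varagnolo, Del Favero, Dinuzzo, Schenato and Pillonetto [1] call the examples that can become SVs *Potential Support Vectors* (PSVs). They characterize them by a linear program and extend the test to kernels. All other examples can be deleted without affecting any later training. Running the test is worthwhile only if it leaves few examples, and in [1] this is assessed by experiment.

Related counts appear in three lines of work. The first is combinatorial. In [2] the extreme patterns of a random separable dichotomy are counted, and [3] studies the examples needed to specify linear and polynomial threshold functions on the Boolean cube.

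The second concerns the active learner of [4]. In [5] the smallest subsample that defines the version space is related to the disagreement coefficient [6]. In [7], [8] that coefficient is shown to be bounded for smooth, nondegenerate parametric problems. At the other extreme, classes that can create an arbitrarily small island of one label gain nothing from active learning in the worst case [9]. Univariate quadratics already form such a class, as recalled in [10].

The third concerns random convex hulls. In [11], [12] their size is compared with the measure of the points of small halfspace depth, and [13] gives pointwise bounds in terms of that depth.

These results leave a gap. The degree of a kernel is chosen without knowing the degree of the class boundary, and the boundary may have singular points. Either circumstance violates the nondegeneracy required in [7].

**Question 1** How does the number of PSVs under a polynomial kernel grow with the sample size, and which features of the class boundary determine the rate?

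Let $p$ be the degree of the kernel and $r$ the degree of the boundary. Let $V_n$ be the expected number of vertices of the convex hull of $n$ inputs. For a regular boundary in a smooth convex body the answer is as follows.

| Kernel degree | Expected number of PSVs |
|---|---|
| $p=r$ | bounded |
| $p=r+1$ | $V_n+O(\log^3 n)$, of order $n^{(d-1)/(d+1)}$ |
| $p\ge r+2$ | exactly $n$ |

For a fixed kernel, a simpler boundary thus forces more data to be kept. A cubic kernel on a disc keeps $O(1)$ examples if the classes are split by a regular cubic, about $n^{1/3}$ if by a regular conic, and all of them if by a line.

The first row is essentially known from [5], [7], and the last is an instance of the island phenomenon. We know of no earlier version of the middle row or of our results on singular boundaries. The latter show that a growth exponent always exists, that it is rational, and that singularities produce every rational value in $(0,1)$ even when $p=r$.

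Sec. II fixes notation, and Sec. III reduces the count to a depth function. Sec. IV treats the excess degree and Sec. V treats singularities. Sec. VI applies the results to active learning, and Sec. VII concludes. Proofs are in the Appendix.

## II. Notation

We use these conventions:

- $d\ge2$ is the input dimension and $\Omega\subset\mathbb R^d$ is the input domain;
- $|A|$ is the volume of a set, $|x|$ is the Euclidean norm, and $B_\rho$ is the closed ball of radius $\rho$ about the origin;
- $\mathcal P_p$ is the space of real polynomials of degree at most $p$, and $N=\dim\mathcal P_p$;
- $\|g\|_A=\sup_A|g|$ and $\|g\|=\|g\|_\Omega$;
- $c,C$ are positive constants that may change from line to line. They may depend on the domain, density, boundary and kernel, but not on $n$. We write $a\asymp b$ for $cb\le a\le Cb$. Estimates are meant for large $n$ and small $\varepsilon$;
- for a convex body $K$ and $x\in K$, $\delta_K(x)$ is the distance from $x$ to $\partial K$, and $\delta=\delta_\Omega$;
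- a *cap* of a convex body $\Omega$ is a set $\Omega\cap\{m\le a\}$ with $m$ affine and $|\nabla m|=1$. Its *height* is $a-\min_\Omega m$;
- $v(x)$ is the least volume of a cap containing $x$, and $W(\varepsilon)=|\{x\in\Omega:v(x)\le\varepsilon\}|$;
- a convex body is *smooth* if its boundary is $C^2$ with positive curvature. Its proper caps of height $H$ then have volume at least $cH^{(d+1)/2}$ and diameter at most $C\sqrt H$.

We also use three groups of published facts:

- (Remez inequality [14]) for a convex body $K$, a polynomial $f$ of degree $r\ge1$ and $t>0$,
$$|\{x\in K:|f(x)|\le t\|f\|_K\}|\le 4d\,t^{1/r}|K|; \tag{1}$$
- (wet parts [11]) for every convex body,
$$W(2\varepsilon)\le CW(\varepsilon),\qquad c\,\varepsilon\log^{d-1}(1/\varepsilon)\le W(\varepsilon)\le C\varepsilon^{2/(d+1)}. \tag{2}$$
Polytopes attain the lower order and smooth bodies the upper one;
- (real algebraic geometry [15]) a polynomial that changes sign on a convex body has a zero set of dimension $d-1$ in its interior. The common zeros of two coprime polynomials have dimension at most $d-2$. Suprema and infima over semialgebraic families are semialgebraic. A semialgebraic function $\beta:(0,1)\to[0,1]$ either vanishes near $0$ or satisfies $\beta(t)\asymp t^\lambda$ near $0$ for a rational $\lambda\ge0$.

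## III. Polynomial Support Vector Classification

**Assumption 2** $\Omega$ is a convex body or a compact semialgebraic set of positive volume. The inputs $x_1,\dots,x_n$ are independent with law $\mu$, whose density on $\Omega$ lies between two positive constants. The labels are $y_i=\operatorname{sign}f(x_i)$ for a polynomial $f$ of degree $r\le p$. Both labels have positive probability.

This assumption is in force throughout. Let $\psi$ be the feature map of the kernel $(1+x^Tx')^p$. The decision functions $w^T\psi(x)+b$ are exactly the elements of $\mathcal P_p$. The SVM minimizes $|w|$ subject to $y_i(w^T\psi(x_i)+b)\ge1$, and the SVs are the examples whose constraints are active.

**Definition 3** Following [1], an example is a *PSV* if it is an SV of some finite extension of the dataset that is separable by $\mathcal P_p$ and contains both classes. The added inputs must lie in $\Omega$, and their labels are restricted only by separability. We write $P_n$ for the expected number of PSVs.

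The future example constructed in [1, Cor. 6] is a point of feature space and need not be the image of an input. The next lemma shows that actual inputs suffice. We say that $g\in\mathcal P_p$ *flips* $x_i$ if $y_ig(x_i)<0$ and $y_jg(x_j)>0$ for all $j\ne i$.

**Lemma 4** Almost surely, an example is a PSV if and only if some $g\in\mathcal P_p$ flips it. In that case one future example suffices to make it an SV whose deletion changes the solution.

Hence the PSVs form the smallest subset that preserves every retraining.

We say that $g$ *misclassifies* $x$ if $f(x)g(x)\le0$. Define the error of $g$, the depth of $x$, and the distribution function of the depth by
$$\operatorname{err}(g)=\mu\{fg\le0\},\qquad \tau(x)=\inf\{\operatorname{err}(g):g\in\mathcal P_p\text{ misclassifies }x\},\qquad F(\varepsilon)=\mu\{\tau\le\varepsilon\}.$$

**Lemma 5** For $f(x)\neq0$, let $\pi_k(x)$ be the probability that $x$ can be flipped given $k$ random examples. Then
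$$(1-\tau(x))^k\le\pi_k(x)\le2^{\,1-k\tau(x)/(2N+2)}. \tag{3}$$
Consequently,
$$e^{-1}nF(1/n)\le P_n\le Cn\sum_{j\ge1}e^{-cj}F(j/n). \tag{4}$$

Inequality (3) is a variant of the depth bound of [13]. We include a short proof by the classical leave-one-out argument [16].

We use the upper bound in (4) as follows. Suppose that, near $0$, a positive nondecreasing function $\Phi$ satisfies $\Phi(2\varepsilon)\le C\Phi(\varepsilon)$ and $F\le C\Phi$. Then $P_n\le Cn\Phi(1/n)$. Note also that $\liminf P_n\ge1$, since a dataset with both classes has an SV.

## IV. The Role of the Excess Degree

In this section $\Omega$ is a convex body.

### A. Arbitrary boundaries

**Definition 6** A nonconstant polynomial is *reduced* on a convex body if it has no repeated irreducible factor and each irreducible factor changes sign on that body.

We lose nothing by taking $f$ reduced. Removing squares and factors of constant sign changes the labels only by a global sign and on a null set. By Lemma 15 in the Appendix, $r$ is then the least degree that describes the labels.

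**Proposition 7** Let $f$ be reduced on $\Omega$.

1) If $p=r$, then $P_n\le Cn^{1-1/p}$.
2) If $p=r+1$, then almost surely every vertex of $\operatorname{conv}(x_1,\dots,x_n)$ is a PSV, and $P_n\le C\big(n^{(d-1)/(d+1)}+n^{1-1/p}\big)$.
3) If $p\ge r+2$, then almost surely every example is a PSV.

The retained fraction therefore either tends to zero at a polynomial rate or equals one.

### B. Regular boundaries

**Definition 8** A reduced $f$ is *regular* if at every zero $z\in\Omega$ we have $\nabla f(z)\ne0$, and the hyperplane through $z$ orthogonal to $\nabla f(z)$ meets the interior of $\Omega$.

The second condition says that the class boundary crosses $\partial\Omega$ transversally.

**Proposition 9** Let $f$ be regular.

1) If $p=r$, then $P_n\asymp1$.
2) If $p=r+1$, then $P_n\asymp V_n\asymp nW(1/n)$. In particular, $P_n\asymp\log^{d-1}n$ on a polytope.
3) If $p=r+1$ and $\Omega$ is smooth, then
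$$V_n\le P_n\le V_n+C\log^3n .$$

In case 3) the ratio $P_n/V_n$ tends to one, so the leading term does not depend on the labels. The reason is that every accurate classifier is close to $f$ times an affine function that is almost nonnegative on $\Omega$. The zero set of that affine function can cut off any vertex of the hull, and very little else.

## V. Singular Boundaries

### A. Existence of an exponent

For general distributions, the expected size of a random convex hull can oscillate strongly with $n$ [12]. For semialgebraic data the number of PSVs follows a power law up to logarithms. No convexity, connectedness or regularity is needed.

**Proposition 10** Let $\Omega$ be semialgebraic. There is a rational number $\alpha\in[0,1]$, depending only on $\Omega$, $f$ and $p$, such that
$$c\,n^\alpha(\log n)^{-(d-1)}\le P_n\le C\,n^\alpha(\log n)^{d-1}.$$

By Prop. 9.2, the logarithmic power in the upper bound cannot be lowered.

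### B. Ordinary multiple points

**Definition 11** A zero $z$ of $f$ is *singular* if $\nabla f(z)=0$. It is *ordinary of multiplicity $k$* if the lowest nonzero homogeneous term $f_k$ of the Taylor expansion at $z$ has no critical point in $\mathbb C^d\setminus\{0\}$. We denote by $\kappa$ the total degree of the definite real irreducible factors of $f_k$.

For $d=2$, the form $f_k$ is a product of $k$ distinct complex linear factors, and $\kappa$ is the number of non-real branches through $z$. For $d\ge3$, the form $f_k$ is irreducible. Then $\kappa=k$ if it is definite, and otherwise it changes sign and $\kappa=0$.

**Proposition 12** Let $\Omega$ be a convex body, let $f$ be reduced, and let $p=r$. Suppose that $f$ has exactly one singular zero in $\Omega$, and that this zero is interior and ordinary. Then
$$P_n\asymp n^{1-d/(\kappa-1)}\quad\text{if }\kappa>d+1,\qquad\qquad P_n\le C\log n\quad\text{if }\kappa\le d+1 .$$

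In the plane, a crossing of any number of real branches thus costs at most a logarithm. Four non-real branches cost $n^{1/3}$, although they separate no points.

### C. Every rational exponent occurs

**Proposition 13** Let $\kappa>d+1$ be an integer, $\Omega=[0,1]^d$, $p=\kappa+1$, and
$$f(\xi_1,\dots,\xi_d)=\xi_1^\kappa+\dots+\xi_d^\kappa-2\xi_1^{\kappa+1}.$$
Then $f$ is reduced and $P_n\asymp n^{1-d/(\kappa-1)}$. The expected number of PSVs outside any fixed neighbourhood of the origin is bounded. Consequently, the exponents that occur on cubes are exactly the rationals in $[0,1]$.

Here the two classes meet along a smooth hypersurface contained in $\{\xi_1\ge1/2\}$. Nevertheless almost all PSVs gather at the origin, far from the other class. This strengthens the warning in [1] against discarding examples by their distance from the boundary.

Rational exponents also govern singular statistical models, where they come from volumes of sublevel sets [17]. Here the sublevel sets of $f$ give the wrong answer: $|\{|f|\le\varepsilon\}|\asymp\varepsilon^{d/\kappa}$ would suggest the exponent $1-d/\kappa$.

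## VI. Consequences for Active Learning

The learner of [4] requests a label exactly when the new input can be flipped given the earlier examples. With hypothesis class $\operatorname{sign}\mathcal P_p$, its expected number of requests on $n$ inputs is therefore $Q_n=\sum_{k\le n}P_k/k$. Summing the estimates above gives the following.

**Corollary 14** For a regular boundary in a smooth body, $Q_n\asymp\log n$ if $p=r$, $Q_n\asymp n^{(d-1)/(d+1)}$ if $p=r+1$, and $Q_n=n$ if $p\ge r+2$. On every semialgebraic domain, $Q_n=n^{\alpha+o(1)}$ with the rational $\alpha$ of Prop. 10.

## VII. Conclusions

On a convex domain, lossless discarding removes almost all of a large sample if the kernel has at most one degree to spare. Otherwise it removes nothing. With one spare degree and a regular boundary, the convex hull of the inputs sets the rate. Singular points give every intermediate rational power, even for a kernel of exactly the right degree.

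We have not obtained a closed formula for $\alpha$ when there are several singular points or non-ordinary ones. The exact logarithmic factors in Prop. 10 and the true order of $P_n-V_n$ in Prop. 9.3 also remain open.

## Appendix

**Proof (of Lemma 4)** Almost surely the inputs are distinct interior points of $\Omega$ at which $f\neq0$, and any $N$ or fewer of the vectors $\psi(x_j)$ are linearly independent.

*(a) A PSV can be flipped.* Let $x_i$ be an SV of an extension with decision function $g$, and put $h=g-y_i$. Then $h(x_i)=0$ and $y_jh(x_j)\ge0$ for all $j$. Also $h\ne0$, because the extension contains both classes. So $h$ vanishes at fewer than $N$ inputs. Choose $u\in\mathcal P_p$ equal to $-y_i$ at $x_i$ and to $y_j$ at the other such inputs. For small $\eta>0$, the polynomial $h+\eta u$ flips $x_i$.

*(b) A flipped example is a PSV.* Let $g$ flip $x_i$. Some convex combination $h$ of $f$ and $g$ has $h(x_i)=0$ and $y_jh(x_j)>0$ for $j\ne i$. After adding a small affine function vanishing at $x_i$, we may assume $\nabla h(x_i)\ne0$. There are then points $x'\in\Omega$ arbitrarily close to $x_i$ with $y_ih(x')<0$.

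Add the example $(x',-y_i)$. The extension is separated by $h+\eta y_i$ for small $\eta>0$. Its solution has $|w|\ge2/|\psi(x_i)-\psi(x')|$, which diverges as $x'\to x_i$. If $x_i$ is deleted, a fixed multiple of $g$ is feasible, so the optimal value stays bounded. Deleting $x_i$ therefore changes the solution, and by convexity its constraint is active. ■

**Proof (of Lemma 5)** The function $\operatorname{err}$ is continuous at every nonzero polynomial. The infimum defining $\tau(x)$ may thus be restricted to $f(x)g(x)<0$. Such a $g$ agrees with $k$ examples with probability $(1-\operatorname{err}(g))^k$. This gives the lower bound in (3).

For the upper bound, draw $k+1$ examples and consider the system
$$-\operatorname{sign}f(x)\,g(x)\ge1,\qquad y_jg(x_j)\ge1\quad(1\le j\le k+1).$$
Fix a Euclidean norm on $\mathcal P_p$. Call $j$ *critical* if the system without constraint $j$ is feasible and its minimum-norm solution violates constraint $j$.

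If the full system is infeasible, Helly's theorem gives an infeasible subsystem of at most $N+1$ constraints, and it contains every critical index. If the full system is feasible, its minimum-norm solution is a conic combination of at most $N$ active constraint normals, and no other index is critical. By symmetry, $k+1$ is critical with probability at most $(N+1)/(k+1)$.

That probability is at least $\tau(x)\pi_k(x)$. For $\tau(x)>0$ and $k_0=\lfloor(2N+2)/\tau(x)\rfloor$ we get $\pi_{k_0}(x)\le1/2$. Splitting the sample into independent blocks gives $\pi_k(x)\le2^{-\lfloor k/k_0\rfloor}$, which proves (3).

By Lemma 4, $P_n=n\int\pi_{n-1}\,d\mu$. Now (4) follows from $(1-1/n)^{n-1}\ge e^{-1}$ and from splitting the integral according to $(j-1)/n\le\tau\le j/n$. ■

The next two lemmas describe the classifiers of small error.

**Lemma 15** Let $\varphi$ be reduced on a convex body $B$. Let $\mathcal Q$ be a finite-dimensional space of polynomials containing no nonzero multiple of $\varphi$. For every function $\tilde\varphi$ sufficiently close to $\varphi$ in $C^1(B)$, every $g\in\mathcal P_p$ and every $q\in\mathcal Q$,
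$$\|q\|_B\le C\Big(\|g-q\|_{B\cap\{\tilde\varphi=0\}}+\|g\|_B\,\big|B\cap\{\tilde\varphi g\le0\}\big|\Big).$$

**Proof** Let $Z$ be the set of interior zeros of $\varphi$ at which $\nabla\varphi\ne0$. Each irreducible factor of $\varphi$ is coprime to the other factors and to its own nonzero partial derivatives. By the facts in Sec. II, its zeros in $Z$ form a set of dimension $d-1$. A polynomial vanishing on $Z$ is therefore a multiple of $\varphi$. Hence there are finitely many $z_i\in Z$ such that $\max_i|q(z_i)|$ is a norm on $\mathcal Q$.

Around each $z_i$ fix a small thin box in $B$, made of segments parallel to $\nabla\varphi(z_i)$. Choose it so that on every segment $\tilde\varphi$ is strictly increasing and vanishes in the middle third. Since $q$ is $C\|q\|_B$-Lipschitz, the boxes can be chosen so small that every $q\in\mathcal Q$ satisfies $|q|\ge c_0\|q\|_B$ throughout one of them.

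If $\|g-q\|_{B\cap\{\tilde\varphi=0\}}\ge c_0\|q\|_B/2$, we are done. Otherwise $|g|\ge c_0\|q\|_B/2$ at the zero of $\tilde\varphi$ on each segment of that box. As $g$ is $C\|g\|_B$-Lipschitz, it keeps its sign for a distance $c\|q\|_B/\|g\|_B$ on both sides of this zero. On one of the two sides $\tilde\varphi g\le0$. Fubini's theorem finishes the proof. ■

**Lemma 16** Let $f$ be reduced on the convex body $\Omega$, let $p\in\{r,r+1\}$, and let $\operatorname{err}(g)\le\varepsilon$ with $\varepsilon$ small. After multiplication by a positive number,
$$g=fm+q,\qquad\|q\|\le C\varepsilon .$$
Here $m=1$ if $p=r$. If $p=r+1$, then $m$ is affine, and either $m\ge1/2$ on $\Omega$ or $|\nabla m|=1$. In the last case every cap $\Gamma=\Omega\cap\{m\le a\}$ of height $H>0$ with $a\le H/4$ satisfies
$$\min\big(|\Gamma|,\,H\|f\|_\Gamma\big)\le C\varepsilon. \tag{5}$$

**Proof** Write $\mathcal P_p=f\mathcal P_{p-r}\oplus\mathcal Q$ and $g=fm+q$. Lemma 15 with $\tilde\varphi=\varphi=f$ gives $\|q\|\le C\varepsilon\|g\|$. Thus $m\ne0$, and scaling to $\|m\|=1$ gives $\|q\|\le C\varepsilon$.

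We cannot have $m\le-1/2$ throughout $\Omega$, since $g$ would then misclassify all of $\{|f|\ge C\varepsilon\}$. This settles $p=r$. It also shows that $m\ge1/2$ whenever $|\nabla m|\le1/(2\operatorname{diam}\Omega)$. For larger gradients we divide $g$ by $|\nabla m|$.

To prove (5), shrink $\Gamma$ by the factor $1/2$ towards a minimizer of $m$. On the resulting set, of volume $2^{-d}|\Gamma|$, we have $m\le a-H/2\le-H/4$. By (1), at least half of this set satisfies $|f|\ge c\|f\|_\Gamma$. On that half, $m|f|\le-cH\|f\|_\Gamma$. Either $cH\|f\|_\Gamma\le\|q\|$, or the whole half is misclassified. ■

Since $\operatorname{sign}(f)\,g=m|f|+\operatorname{sign}(f)\,q$, the decomposition in Lemma 16 gives
$$m(x)|f(x)|\le C\varepsilon\ \text{ if }x\text{ is misclassified},\qquad m(x)|f(x)|\ge-C\varepsilon\ \text{ otherwise}. \tag{6}$$

**Proof (of Prop. 7)**

*1)* By (6) with $m=1$,
$$\tau(x)\ge c|f(x)|. \tag{7}$$
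Here and below, such bounds are trivial when $\tau(x)$ is not small. By (1), $F(\varepsilon)\le C\varepsilon^{1/p}$, and Lemma 5 applies.

*2)* If $x_i$ is a vertex of the hull, some affine $m$ is negative at $x_i$ and positive at the other inputs. Then $fm$ flips $x_i$.

For the upper bound we show that, for interior $x$,
$$\tau(x)\ge c\min\big(v(x),\,\delta(x)|f(x)|\big). \tag{8}$$
Let $g$ as in Lemma 16 misclassify $x$. If $m\ge1/2$, then $|f(x)|\le C\varepsilon$ by (6). Otherwise consider the cap $\Gamma$ with $a=m(x)$. It has $|\Gamma|\ge v(x)$, $H\ge\delta(x)$ and $\|f\|_\Gamma\ge|f(x)|$. If $a\le H/4$, apply (5). If $a>H/4$, then $\delta(x)|f(x)|\le4m(x)|f(x)|\le C\varepsilon$. This proves (8).

If $\delta|f|\le\varepsilon$, then $\delta\le\varepsilon^{1/p}$ or $|f|\le\varepsilon^{r/p}$. Both sets have volume at most $C\varepsilon^{1/p}$. Hence $F(\varepsilon)\le C(W(\varepsilon)+\varepsilon^{1/p})$, and we conclude by (2) and Lemma 5.

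*3)* For small $\eta>0$, the polynomial $f(x)(|x-x_i|^2-\eta)$ flips $x_i$. ■

**Lemma 17** Let $f$ be regular. Uniformly over convex bodies $K\subseteq\Omega$ sufficiently close to $\Omega$ in Hausdorff distance, and over $s,t>0$,
$$|\{x\in K:\ |f(x)|\le s,\ \delta_K(x)\le t\}|\le Cst. \tag{9}$$
Consequently,
$$|\{x\in K:\ \delta_K(x)|f(x)|\le\varepsilon\}|\le C\varepsilon\log(1/\varepsilon). \tag{10}$$

**Proof** Extend $\delta_K$ to $\mathbb R^d$ by $\delta_K(x)=\min_{|\theta|=1}\max_{u\in K}\theta^T(u-x)$. This function is concave and $1$-Lipschitz, and it converges uniformly to $\delta_\Omega$ as $K\to\Omega$. By compactness it suffices to prove (9) near each $z\in\Omega$.

If $f(z)\ne0$, the set is locally empty unless $s\ge c$, and its volume is at most $Ct$. If $z$ is an interior zero, the set is locally empty unless $t\ge c$, and its local volume is at most $Cs$.

Let $z\in\partial\Omega$ be a zero. Choose $e\perp\nabla f(z)$ with $z+e$ interior. For $x$ near $z$, $e'$ near $e$ and $K$ near $\Omega$, we have $\delta_K(x+e')-\delta_K(x)\ge c$. By concavity, the derivative of $\delta_K$ at $x$ along $e'$ is at least $c$.

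Take smooth coordinates on a box about $z$, with first coordinate $f$ and with second coordinate vector equal to $e$ at $z$. Along each second coordinate line, $f$ is constant and $\delta_K$ increases at rate at least $c$. Fubini's theorem gives (9). Summing (9) over dyadic ranges of $|f|$ gives (10). ■

**Proof (of Prop. 9)**

*1)* By (9), $|\Omega\cap\{|f|\le s\}|\le Cs$. With (7) this gives $F(\varepsilon)\le C\varepsilon$.

*2)* By (8), (10) and (2), $F(\varepsilon)\le CW(\varepsilon)$. Hence $P_n\le CnW(1/n)$. Conversely, a cap of volume $1/n$ misses $n-1$ inputs with probability at least $c$. So $cnW(1/n)\le V_n\le P_n$.

*3)* Put $K=\operatorname{conv}(x_1,\dots,x_{n-1})$. By Lemma 4 and Prop. 7.2,
$$P_n-V_n=n\Pr(x_n\in K\text{ and }x_n\text{ can be flipped}).$$
Let $\varepsilon=A\log n/n$ and $\eta=\varepsilon^{2/(d+1)}$. The sets $\{fg\le0\}$ have finite VC dimension. For large $A$, the $\varepsilon$-net theorem [18] shows that, with probability at least $1-1/n$, every $g$ consistent with the first $n-1$ examples has error at most $\varepsilon$.

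Fix such a sample. Taking $g=fm$ with $m$ affine shows that every cap missing $K$ has mass at most $\varepsilon$. So Lemma 17 applies to $K$.

Let $x\in K$ be flipped by $g=fm+q$ as in Lemma 16. We claim that one of the following holds:

- (i) $\delta_K(x)|f(x)|\le C\varepsilon$;
- (ii) for some $j<n$ with $\delta(x_j)\le C\eta$, we have $|x-x_j|\le C\sqrt\eta$ and $\delta_K(x)\le Ct_j$, where $t_j=\min(\eta,\varepsilon/|f(x_j)|)$.

If $m\ge1/2$, then (6) gives (i). So let $|\nabla m|=1$. If the cap $\Gamma=\Omega\cap\{m\le0\}$ has height $H>0$, then $\delta\le H$ on it, and (9) gives $|\Gamma|\le CH\|f\|_\Gamma$. By (5), $|\Gamma|\le C\varepsilon$, and smoothness gives $H\le C\eta$. In all cases, therefore, $m\ge-C\eta$ on $\Omega$.

Let $x_j$ minimize $m$ over $K$. Then $\delta_K(x)\le m(x)-m(x_j)$. If $m(x)\ge-m(x_j)$, then $\delta_K(x)\le2m(x)$, and (6) gives (i). Otherwise (6) and $m\ge-C\eta$ give
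$$m(x_j)\le m(x)<-m(x_j)\le Ct_j .$$
Thus $\delta_K(x)\le Ct_j$, and $x$ and $x_j$ lie in a common cap of height $C\eta$. This gives (ii) and proves the claim.

By (10), the points of type (i) have volume at most $C\varepsilon\log(1/\varepsilon)$.

The level sets of $\delta_K$ are convex surfaces, so each has area at most $C\eta^{(d-1)/2}$ within a ball of radius $C\sqrt\eta$. By the coarea formula, the points of type (ii) attached to $x_j$ have volume at most $Ct_j\eta^{(d-1)/2}$. By (9),
$$\mathbb E\big[t_j\mathbf 1\{\delta(x_j)\le C\eta\}\big]\le\int_0^\eta\mu\{\delta\le C\eta,\ |f|\le\varepsilon/t\}\,dt\le C\eta\int_0^\eta\min(1,\varepsilon/t)\,dt\le C\eta\,\varepsilon\log(1/\varepsilon).$$
Summing over $j$ and using $\eta^{(d+1)/2}=\varepsilon$, we obtain
$$P_n-V_n\le1+C\big(n\varepsilon+(n\varepsilon)^2\big)\log(1/\varepsilon)\le C\log^3n.\qquad■$$

Volumes of semialgebraic families are log-analytic [19], but in general not semialgebraic. The following cruder description stays semialgebraic, which lets us apply it twice.

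Let $\omega(t)=t(1+\log(1/t))$, with $\omega(0)=0$. This is an increasing concave bijection of $[0,1]$. Its $k$-fold iterate $\omega_k$ is also increasing and concave. Since $\omega(t)\ge t$, we have $\omega_k(t)\le t(1+\log(1/t))^k$.

**Lemma 18** For every semialgebraic family of sets $A_a\subseteq[0,1]^k$ there is a semialgebraic function $h$ such that $h(a)\le|A_a|\le\omega_{k-1}(h(a))$.

**Proof** For $k=1$ the length itself is semialgebraic, by cell decomposition. For $k>1$, treat the last coordinate $u$ as a parameter, and let $h'(a,u)$ be the function given by induction. Put
$$h(a)=\sup_{0<t\le1}t\,\big|\{u\in[0,1]:h'(a,u)\ge t\}\big| .$$
This is semialgebraic by the case $k=1$. Markov's inequality and integration over level sets give
$$h(a)\le\int_0^1h'(a,u)\,du\le\int_0^1\min(1,h(a)/t)\,dt=\omega(h(a)).$$
By Fubini's theorem and Jensen's inequality, $\int h'\,du\le|A_a|\le\omega_{k-2}\big(\int h'\,du\big)$. ■

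**Proof (of Prop. 10)** An affine change of coordinates preserves $\mathcal P_p$ and $\tau$, so assume $\Omega\subseteq[0,1]^d$. Apply Lemma 18 to the sets $\Omega\cap\{fg\le0\}$, indexed by $g\in\mathcal P_p$, and let
$$\sigma(x)=\inf\{h(g):f(x)g(x)\le0\}.$$
The function $\sigma$ is semialgebraic, does not depend on the density, and satisfies $c\sigma\le\tau\le C\omega_{d-1}(\sigma)$.

Apply Lemma 18 again, now to the sets $\Omega\cap\{\sigma\le t\}$. We obtain a semialgebraic $\beta$ with
$$\beta(t)\le|\Omega\cap\{\sigma\le t\}|\le\omega_{d-1}(\beta(t)).$$
If $\beta$ vanished near $0$, so would $F$, and (4) would give $P_n\to0$. This is impossible, so $\beta(t)\asymp t^\lambda$ for a rational $\lambda\ge0$. It follows that
$$c\Big(\frac{\varepsilon}{\log^{d-1}(1/\varepsilon)}\Big)^{\lambda}\le F(\varepsilon)\le C\varepsilon^\lambda\log^{d-1}(1/\varepsilon).$$
Lemma 5 now gives
$$c\,n^{1-\lambda}(\log n)^{-\lambda(d-1)}\le P_n\le C\,n^{1-\lambda}(\log n)^{d-1},$$
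the upper bound being trivial for $\lambda=0$. Since $\liminf P_n\ge1$, we have $\lambda\le1$. Take $\alpha=1-\lambda$. ■

**Proof (of Prop. 12)** Place the singular point at the origin. Let $k$ be its multiplicity and put $\nu=k-\kappa$. On a small closed ball $U$ about the origin,
$$f=LE,\qquad E(u)\asymp|u|^\kappa,$$
where $L$ and $E$ are real analytic and the leading form $L_0$ of $L$ has degree $\nu$. If $\kappa=0$, take $E=1$. If $\kappa=k$, take $L=\pm1$. The remaining case occurs only for $d=2$. There an ordinary point splits into $k$ smooth branches with distinct tangents, and $L$ and $E$ collect the real and the non-real branches respectively.

If $\nu>0$, then $L_0$ is reduced on $B_1$ and has no critical point away from the origin. As $\rho\to0$, the function $\rho^{-\nu}L(\rho\,\cdot)$ converges to $L_0$ in $C^1(B_1)$. After shrinking $U$, for $B_\rho\subseteq U$ and $t>0$,
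$$\big|\{u\in B_\rho\setminus B_{\rho/2}:|L(u)|\le t\rho^\nu\}\big|\le Ct\rho^d. \tag{11}$$
In particular, the fraction of $B_\rho$ on which $|L|\le t\rho^\nu$ tends to zero with $t$, uniformly in $\rho$. Since there are no other singular zeros,
$$\big|\{u\in\Omega\setminus U:|f(u)|\le t\}\big|\le Ct. \tag{12}$$

*(a) Upper bound.* By (7) and (12), the points outside $U$ contribute at most $C\varepsilon$ to $F(\varepsilon)$. Let $x\in U$, with $\rho=|x|>0$, be misclassified by a polynomial $g$ of error at most $\varepsilon$. By Lemma 16 we may write $g=f+q$ with $\|q\|\le C\varepsilon$.

Assume that $\varepsilon'=\varepsilon\rho^{-d}$ is below a small constant. If $\kappa>0$, assume the same of $\varepsilon\rho^{1-\kappa}$. We show that
$$|L(x)|\le C\varepsilon'\rho^\nu. \tag{13}$$

Among the forms of each degree below $k$, choose a complement to the multiples of $L_0$. Let $\mathcal Q$ be the sum of these complements. It is invariant under dilations and contains no nonzero multiple of $L_0$. Dividing by $L$ one degree at a time gives
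$$q=Lq_1+q_2+O(\varepsilon|u|^k)\quad\text{on }U,$$
where the polynomials $q_1$ and $q_2\in\mathcal Q$ depend linearly on $q$.

Put $m=E+q_1$ and $M=|m(0)|+\rho^\kappa$. If $\kappa=0$, then $m=1$. If $\kappa>0$, then
$$|m(u)-m(0)-E(u)|\le C\varepsilon\rho\le E(x)/8\quad\text{on }B_\rho. \tag{14}$$
In both cases $|m|\le CM$ on $B_\rho$, so $\|g\|_{B_\rho}\le CM\rho^\nu+\|q_2\|_{B_\rho}$.

If $\nu=0$, then $q_2=0$. Otherwise apply Lemma 15 on $B_1$ to $g(\rho\,\cdot)$ and $q_2(\rho\,\cdot)$, with $\varphi=L_0$ and $\tilde\varphi=\rho^{-\nu}L(\rho\,\cdot)$. This gives $\|q_2\|_{B_\rho}\le C(\varepsilon\rho^k+\varepsilon'\|g\|_{B_\rho})$. As $\varepsilon'$ is small,
$$|g-Lm|\le C\varepsilon'M\rho^\nu\quad\text{on }B_\rho. \tag{15}$$

Next we show that $m(x)\ge cM$. This is clear if $\kappa=0$. Let $\kappa>0$, and suppose that $m(0)<-E(x)/2$. By (14), $m\le-cM$ on a ball $B_{c\rho}$. By (15), every point of that ball with $|L|>C\varepsilon'\rho^\nu$ is misclassified. These points fill at least half of the ball, which contradicts the smallness of $\varepsilon'$. So $m(0)\ge-E(x)/2$, and (14) gives $m(x)\ge cM$.

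Since $x$ is misclassified, (15) now yields (13). By (11), the points satisfying (13) have volume at most $C\varepsilon$ in each of the $O(\log(1/\varepsilon))$ relevant dyadic shells. The points excluded by our two assumptions lie in balls of volume $C\varepsilon$ and, for $\kappa>0$, $C\varepsilon^{d/(\kappa-1)}$. Hence $F(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$ if $\kappa\le d+1$, and $F(\varepsilon)\le C\varepsilon^{d/(\kappa-1)}$ otherwise. Lemma 5 gives both upper bounds.

*(b) Lower bound.* Let $\kappa>d+1$ and $\rho=\varepsilon^{1/(\kappa-1)}$. We use the contact-set argument familiar from the Alexandrov–Bakelman–Pucci estimate.

For $|a|\le\varepsilon$, let $x$ minimize $E(u)-\rho^{\kappa-2}|u|^2-a^Tu$ over $U$. Comparison with $u=0$ gives $|x|\le C\rho$. Thus $\nabla E(x)-2\rho^{\kappa-2}x=a$. The affine function $T$ tangent to $E$ at $x$ satisfies
$$E(u)-T(u)\ge\rho^{\kappa-2}|u-x|^2\ \text{ on }U,\qquad|T(u)|\le C\varepsilon(\rho+|u|). \tag{16}$$
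The map $x\mapsto a$ is $C\rho^{\kappa-2}$-Lipschitz and sends the set of all these minimizers onto $B_\varepsilon$. That set therefore has volume at least $c\rho^d$. By the remark after (11), a subset of volume at least $c\rho^d$ also satisfies $|L(x)|\ge c\rho^\nu$.

Fix such an $x$. Let $\tilde L$ be the Taylor polynomial of $L$ of degree $k-1$, and put $\eta=\rho^{2\kappa-1}$. Then $g=f-\tilde L(T+\eta)$ belongs to $\mathcal P_p$, and on $U$,
$$g=L(E-T-\eta)+O\big(\varepsilon|u|^k(\rho+|u|)\big).$$
We bound the error of $g$ on three regions.

- For $|u-x|\le c\rho$ we have $|L|\ge c\rho^\nu$, so $g/L=E-T-\eta+O(\rho^{2\kappa})$. Hence $x$ is misclassified. By (16), every misclassified point here has $|u-x|^2\le2\rho^{\kappa+1}$. These points have volume at most $C\varepsilon$.
- On the rest of $U$, (16) and $E\asymp|u|^\kappa$ give $E-T-\eta\ge c(\rho+|u|)^\kappa$. A misclassified point then has $|L(u)|\le C\varepsilon|u|^\nu$. By (11), these points have volume at most $C\varepsilon$.
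- Outside $U$, a misclassified point has $|f|\le\|g-f\|\le C\varepsilon$, and (12) applies.

Thus $\tau(x)\le C\varepsilon$ on a set of volume $c\varepsilon^{d/(\kappa-1)}$. The lower bound follows from (4). ■

**Proof (of Prop. 13)** The polynomial $f$ is the difference of two coprime forms of consecutive degrees. In any factorization one factor is therefore homogeneous. It divides both forms, so it is constant. Thus $f$ is irreducible. It changes sign on $\Omega$, so it is reduced and $p=r$.

Let $R=\Omega\cap\{\xi_1\le1/4\}$. On $R$ we have $f(x)\asymp|x|^\kappa$. Also $f$ is convex on $R$, because $\kappa-1-2(\kappa+1)\xi_1\ge0$ there. Every zero of $f$ in $\Omega$ other than the origin has $\xi_1\ge1/2$, and there $\partial f/\partial\xi_1<0$. Hence (12) holds with any neighbourhood of the origin in place of $U$. We show that
$$\tau(x)\asymp|x|^{\kappa-1}\quad\text{for }x\in R\setminus\{0\}.$$

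*(a) Upper bound.* Let $T$ be the affine function tangent to $f$ at $x$, so that $\|T\|\le C|x|^{\kappa-1}$. The nonzero polynomial $f-T$ vanishes at $x$ and is nonnegative on $R$. Outside $R$ it misclassifies only points with $|f|\le\|T\|$. Its error is at most $C|x|^{\kappa-1}$.

*(b) Lower bound.* Let $g=f+q$ as in Lemma 16 satisfy $g(x)\le0$. For $u\in\Omega$ with $|u|\le c|x|$ we have $u\in R$ and $f(u)\le f(x)/2$. Hence
$$g(u)\le g(u)-g(x)\le-c|x|^\kappa+C\varepsilon|x| .$$
Either $\varepsilon\ge c|x|^{\kappa-1}$, or all these $u$ are misclassified. In the second case $\varepsilon\ge c|x|^d\ge c|x|^{\kappa-1}$.

Together with (7) and (12), this gives $F(\varepsilon)\asymp\varepsilon^{d/(\kappa-1)}$, and Lemma 5 gives the order of $P_n$. By (3), (7) and (12), the expected number of PSVs outside a fixed neighbourhood $U$ of the origin is at most $Cn\int_{\Omega\setminus U}e^{-cn|f|}\,d\mu\le C$.

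For integers $0<a<b$, the choice $d=2a$ and $\kappa=2b+1$ gives $\alpha=1-a/b$. The values $0$ and $1$ come from Prop. 9.1 and Prop. 7.3, and Prop. 10 excludes all other values. ■
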